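# An Irreducible Variational Gap and a Hidden Log Barrier in Product-Beta Diffusion Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion policies for maximum-entropy reinforcement learning can be trained through a KL divergence between denoising and noising paths, which upper-bounds the divergence between action distributions. One expects this bound to become tight as the number of steps $K$ grows. We show that this fails for the Product-Beta diffusion of Sanokowski, Patil and Khadiv, even when the reverse Beta parameters are arbitrary measurable functions. For a target with a continuous density on the closed action cube, the infimum of the path KL over all depths, schedules and reverse kernels is zero exactly when the target is a product of Beta densities.

For the cosine schedule and a fixed continuous reward in dimension $d$, we determine the large-depth limit. The optimal path KL grows as $\frac{\lambda d}{2}\log K+O(1)$, and asymptotically optimal policies converge weakly to the target reweighted by $\prod_i(1-a_i^2)^\lambda$, where $\lambda=(\sqrt{15}-3)/6$. For learned schedules, we construct a three-state MDP in which optimizing the bound loses return of the largest possible order in dimension and horizon, at every depth.

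## 1 Introduction

Maximum-entropy reinforcement learning (ME-RL) asks a policy to sample from a Boltzmann distribution over actions. Diffusion policies can represent such distributions, but their entropy is intractable. Celik et al. (2025) and Sanokowski et al. (2025) therefore replace it by a lower bound computed along the denoising path. The latter work turns this bound into the return of a *Diffusion-Augmented MDP* (DA-MDP).

Sanokowski et al. give two families of kernels for bounded actions. One is a Gaussian diffusion followed by a $\tanh$. The other, *Product-Beta diffusion*, stays inside the action cube. Its reverse kernels learn both a mean and a concentration, and its noise schedule is learned from a cosine initialization.

We ask how tight the second construction can be made by larger networks, better schedules and more steps. The obstacle is skewness. A Beta kernel can match the mean and variance of the ideal denoising step, but it then has twice the correct skewness. This costs order $h$ in a step of length $h$, so refining the steps does not remove the total cost.

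**Contributions.**

- **A lower bound for every depth and schedule.** For continuous target densities on the closed cube, the path KL can approach zero only for product Beta targets. A nonconstant continuous reward summed over $d$ coordinates leaves a gap proportional to $d$ (Theorem 3.1).
- **The exact limit under the cosine schedule.** For continuous rewards, the gap grows logarithmically with depth. The limiting policy solves an ME-RL problem with an added log barrier, whose coefficient we compute (Theorem 3.2 and Corollary 3.3).
- **A loss of return at every depth.** In a three-state MDP, the objective rejects a good policy that the policy class can approximate, even with learned schedules (Proposition 5.1).

## 2 Setup and Background

We recall the kernels and the objective of Sanokowski et al. (2025). An action $a\in[-1,1]^d$ is identified with $u=(a+1)/2\in[0,1]^d$, and the entropy $\mathcal H$ is measured in $u$. Write $v(x)=x(1-x)$ and $\mathbf v(u)=\prod_i v(u_i)$.

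### 2.1 Product-Beta Diffusion Policies

A *schedule* of depth $K$ is a vector $\rho\in[0,1)^K$ with $\rho_K=0$. Suppressing the step index, put
$$h=\frac{1-\rho^2}{4},\qquad n=\frac{\rho}{h},\qquad b=\frac{2}{1+\rho}.$$
The forward kernel is
$$p_h(y\mid x)=\prod_{i=1}^d\operatorname{Beta}\big(y_i;\;b+nx_i,\;b+n(1-x_i)\big).\tag{1}$$
Each factor has mean $(1-\rho)/2+\rho x_i$ and concentration $n+2b=1/h$. We call $t_k=h_1+\dots+h_k$ the diffusion time. The *cosine schedule* is
$$\rho_k=\frac{\cos(\pi k/2K)}{\cos(\pi(k-1)/2K)}.$$

Let $\mathcal Q$ be the set of products of $d$ Beta densities. A *reverse chain* $\mathbb Q$ draws $u^K\sim q_{\rm prior}=\operatorname{Beta}(2,2)^{\otimes d}$ and then $u^{k-1}\sim q_k(\cdot\mid u^k)\in\mathcal Q$ for $k=K,\dots,1$. The Beta parameters may be any measurable functions of $u^k$. The law of $u^k$ is $q^k$, and $u^0$ is executed.

### 2.2 The Diffusion-Augmented Objective

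The entropy bound is
$$\mathcal H_{\rm low}(\mathbb Q)=\mathbb E_{\mathbb Q}\Big[-\log q_{\rm prior}(u^K)+\sum_{k=1}^K\log\frac{p_{h_k}(u^k\mid u^{k-1})}{q_k(u^{k-1}\mid u^k)}\Big]=\mathcal H(q^0)-\Delta.\tag{2}$$
The diffusion gap $\Delta\ge0$ is the expected KL between the reverse and forward laws of $u^{1:K}$ given $u^0$. If $\mathbb P_\pi$ is the forward chain started from a density $\pi$, then
$$D_{\rm KL}(\mathbb Q\|\mathbb P_\pi)=D_{\rm KL}(q^0\|\pi)+\Delta.$$
We study
$$G_\rho(\pi)=\inf_{\mathbb Q}D_{\rm KL}(\mathbb Q\|\mathbb P_\pi),\qquad G(\pi)=\inf_{K,\rho}G_\rho(\pi).$$
For a continuous reward $R$ at unit temperature, let $\pi_R\propto e^R$. The best value of the objective is
$$F_\rho(R)=\sup_{\mathbb Q}\big[\mathbb E R(u^0)+\mathcal H_{\rm low}(\mathbb Q)\big]=\log\textstyle\int e^R-G_\rho(\pi_R).\tag{3}$$

In an MDP, a policy assigns a chain $\mathbb Q_s$ to each state. With discount $\gamma<1$ and temperature $\mathcal T>0$, its DA-MDP return is
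$$\mathcal J_{\rm DA}=\mathbb E\sum_{t\ge0}\gamma^t\big[R_{\rm env}(s_t,u_t^0)+\mathcal T\,\mathcal H_{\rm low}(\mathbb Q_{s_t})\big].$$
The ME-RL return $\mathcal J_{\rm ME}\ge\mathcal J_{\rm DA}$ uses the true action entropy instead.

## 3 Limits of the Product-Beta Objective

We sketch the mechanism and then state the results. Appendix A contains the proofs.

### 3.1 Where the Gap Comes From

Take $d=1$ and a small step $h$. Given the noisy value $y$, the ideal reverse kernel has leading-order skewness $(1-2y)\sqrt{h/v(y)}$. A Beta law with the same mean and variance has twice this skewness. Two nearly Gaussian laws whose skewnesses differ by $\delta$ have KL divergence about $\delta^2/12$. The step therefore costs about $h\,\Xi(y)$, where
$$\Xi(y)=\frac{(1-2y)^2}{12\,y(1-y)}=\frac1{12v(y)}-\frac13.$$
The optimizer steers the denoising path to avoid this running cost. The forward generator $\frac v2\partial^2+(1-2y)\partial$, with killing at rate $\Xi$, has the positive eigenfunction $v^\lambda$ with eigenvalue $-\lambda$, where
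$$\lambda(1+\lambda)=\tfrac16,\qquad \lambda=\frac{\sqrt{15}-3}{6}\approx0.1455.$$
The eigenvalue sets the growth of the gap, and the eigenfunction sets the bias.

### 3.2 Learned Schedules

**Theorem 3.1 (Irreducible gap).** *Let $\pi$ be a continuous probability density on $[0,1]^d$. Then $G(\pi)=0$ if and only if $\pi\in\mathcal Q$. Moreover, if $r$ is continuous and nonconstant on $[0,1]$, then*
$$G(\pi_r^{\otimes d})=d\,G(\pi_r)>0\qquad\text{for every }d.$$

Thus the bound can be made tight only on targets that a plain Beta policy already represents. For any other such target, a policy with $D_{\rm KL}(q^0\|\pi)\le G(\pi)/2$ has $\Delta\ge G(\pi)/2$.

The policy class itself is universal, even for $K=1$. The Bernstein polynomials of a positive continuous $\pi$ converge uniformly to $\pi$. After normalization they are finite mixtures of members of $\mathcal Q$, and $u^1$ can select the component. The obstruction lies in the objective.

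### 3.3 The Cosine Schedule

**Theorem 3.2 (Hidden log barrier).** *Let $R$ be continuous on $[0,1]^d$ and let $\rho$ be the cosine schedule of depth $K$.*

*(a) For an absolute constant $C$ and every $K$,*
$$\Big|G_\rho(\pi_R)-\frac{\lambda d}{2}\log K\Big|\le Cd+2\|R\|_\infty.$$

*(b) Fix $d$ and $R$. If $\mathbb Q_K$ is within $o(1)$ of the supremum in Eq. 3 as $K\to\infty$, its action law converges weakly to the density proportional to $e^R\,\mathbf v^\lambda$.*

**Corollary 3.3.** *Consider an MDP with finitely many states whose rewards and transition probabilities are continuous on the closed action cube. Use the cosine schedule, and take policies whose DA-MDP value is within $o(1)$ of optimal from every state as $K\to\infty$. At every state, their action laws converge weakly to the optimal ME-RL policy for the reward*
$$R_{\rm env}(s,a)+\lambda\mathcal T\sum_{i=1}^d\log(1-a_i^2).$$

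## 4 Related Work

Sanokowski et al. (2025) give the equality conditions for their bound and measure its gap numerically for Gaussian kernels. They evaluate Product-Beta diffusion empirically. Dong et al. (2026) attribute the few-step degradation of the method of Celik et al. (2025) to looseness of the bound. Thilges et al. (2026) note that a continuous-time entropy bound is tight at the fixed point of their method. For Gaussian noise that does not depend on position, discrete objectives converge to their continuous-time counterparts (Huang et al., 2021; Berner et al., 2025). Theorem 3.2 shows that the optimum of the Product-Beta objective has a different limit.

Gritsaev et al. (2025) ask for the theoretical limits of learned discrete-time samplers, including non-Gaussian ones. Theorem 3.1 gives such a limit for one family. That family was inspired by Avdeyev et al. (2023) and differs from the multiplicative Beta diffusion of Zhou et al. (2023). Our results do not cover those two models.

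The closest earlier idea is due to Katsoulakis et al. (2014). They show that the entropy production of the Euler–Maruyama scheme need not vanish with the step size when the noise is multiplicative. They compare one fixed stationary chain with its own time reversal. Here the reverse kernels, and in Theorem 3.1 also the schedule and depth, are optimized against the error, and we identify how the optimizer responds. Our proofs adapt the monotone-scheme argument of Barles and Souganidis (1991) and use the classical ground-state transform.

## 5 Examples

**Zero reward.** The ME-RL optimum is uniform, and $\rho\equiv0$ attains it with no gap. Under the cosine schedule, each coordinate instead converges to $\operatorname{Beta}(1+\lambda,1+\lambda)$.

**Cancelling the barrier.** Apply Theorem 3.2 to $R-\lambda\sum_i\log(v(u_i)+\eta)$ with $\eta>0$. The limit is proportional to $e^R\prod_i\big(v(u_i)/(v(u_i)+\eta)\big)^\lambda$, which tends to $\pi_R$ in total variation as $\eta\to0$. This corrects the limiting policy, although the gap still diverges.

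**Loss of return with learned schedules.** In an MDP, the gap acts as a penalty on visiting a state.

**Proposition 5.1.** *There are absolute constants $c,C>0$ with the following property. For all $d$, $\mathcal T$ and $\gamma$, put $D=\gamma d/(1-\gamma)$. There is a three-state MDP with $|R_{\rm env}|\le\mathcal Td$ such that:*

1. *The optimal ME-RL policy has ME-RL return and environment return at least $\mathcal T(cD-C\log(2+D))$.*
2. *For every $K$, any policy within $\mathcal T$ of the supremum of $\mathcal J_{\rm DA}$ over depth-$K$ schedules and reverse chains has both returns at most $C\mathcal T\log(2+D)$.*

*This also holds if the schedule may depend on the state.*

For $\gamma\ge1/2$, no larger order of loss is possible. Comparison with the uniform policy bounds the ME-RL loss by $2\mathcal Td/(1-\gamma)+\mathcal T$ in every MDP with this reward range.

## 6 Conclusion, Limitations and Future Work

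Depth does not make the Product-Beta objective consistent with ME-RL. With learned schedules, a positive gap remains for every nonconstant continuous reward. With the cosine schedule, the gap diverges and produces a log barrier with a universal coefficient.

Our results concern the population objective and do not describe training dynamics. The lower bounds on the path KL hold for every subclass of $\mathcal Q$, including the clipped parameterization of Sanokowski et al. The upper bounds and the statements about optimal policies use the full class. The positivity in Theorem 3.1 comes from compactness, so we give no numerical value for $G(\pi)$ or for $c$ in Proposition 5.1. These constants may be small, and nothing here contradicts the good performance reported at $K=8$. Computing $G(\pi)$ and designing tractable bounded kernels with matched skewness remain open.

## Appendix A: Derivations

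**Assumptions and notation.** The Bellman operator for one denoising step is
$$(\mathcal B_hW)(y)=\sup_{q\in\mathcal Q}\mathbb E_{x\sim q}\big[W(x)+\log p_h(y\mid x)-\log q(x)\big].$$
It is monotone and convex in $W$, and it commutes with adding constants. If $W$ is a sum of functions of single coordinates, it acts on each summand separately. Gibbs' inequality gives
$$\mathcal B_hW(y)\le\log\int e^{W(x)}p_h(y\mid x)\,dx.\tag{4}$$

Put $W_0^R=R$ and $W_k^R=\mathcal B_{h_k}W_{k-1}^R$. Each $\mathcal B_hW$ is a supremum of continuous functions of $y$. A countable subfamily therefore suffices, and measurable near-maximizers exist. By dynamic programming, $W_k^R(y)$ is the best expected value, given $u^k=y$, of $R(u^0)$ plus the first $k$ log ratios in Eq. 2. If $\log\pi\le R$, restricting both path laws to $u^{0:k}$ gives
$$D_{\rm KL}(\mathbb Q\|\mathbb P_\pi)\ge\int q^k\big(\log q^k-W_k^R\big)\ge-\log\int e^{W_k^R}.\tag{5}$$

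Finally, define
$$\mathcal A=\sum_i\Big[\frac{v(y_i)}2\partial_i^2+1-\Xi(y_i)\Big],\qquad \mathcal GW=e^{-W}\mathcal Ae^W.$$
The constants $c,C>0$ may change from line to line.

**Proof roadmap.**

1. Expand $\mathcal B_h$ at points whose distance from the boundary is much larger than $h$.
2. Build upper and lower barriers that hold up to the boundary.
3. Identify the limit over a fixed diffusion time and show that it loses mass.
4. Rule out both fine and coarse steps, proving Theorem 3.1.
5. Pass to long times under the cosine schedule, proving Theorem 3.2.
6. Transfer the results to MDPs.

### Step 1: Expand one optimized denoising step

Fix $y\in(0,1)^d$ and $A\ge2$, and put $\xi_i=(x_i-y_i)/v(y_i)$. Call $W$ *$A$-regular at $y$* if two conditions hold. First, $W$ is $C^3$ on $\|\xi\|_\infty\le1/A$, with its $\xi$-derivatives of orders one to three bounded by $A$. Second, for all $x\in(0,1)^d$,
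$$-A-A\sum_i\Big|\log\frac{v(x_i)}{v(y_i)}\Big|\le W(x)-W(y)\le A+A\|\xi\|_1.$$

**Lemma A.1.** *There are $\varepsilon_0,C>0$, depending only on $A$ and $d$, such that the following holds. If $W$ is $A$-regular at $y$ and $\varepsilon:=\max_ih/v(y_i)\le\varepsilon_0$, then*
$$|\mathcal B_hW(y)-W(y)-h\,\mathcal GW(y)|\le C\varepsilon^{3/2}.$$

**Substep 1.1: Expand the forward kernel.** Fix a coordinate and drop its index. Put
$$v=v(y),\quad r=1-2y,\quad \delta=\frac1{nv},\quad \sigma=v\sqrt\delta,\quad z=\frac{x-y}\sigma,\quad L(x)=\log p_h(y\mid x).$$
Here $\delta=(h/v)(1+O(h))$, $b=1+O(h)$ and $h\le\delta$. Stirling's series and its derivatives give the following values at $x=y$, each with error $O(\delta^{3/2})$:
$$L=-\log(\sqrt{2\pi}\sigma)+\tfrac{13v-1}{12}\delta,\qquad \sigma L'=-\tfrac r2\sqrt\delta,\qquad \sigma^2L''=-1+\tfrac{1-2v}2\delta,$$
$$\sigma^3L'''=r\sqrt\delta,\qquad \sigma^4L''''=-2(1-3v)\delta.$$
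Also $\sigma^5L^{(5)}=O(\delta^{3/2})$ on $|x-y|\le v/2$. On that interval, therefore,
$$\begin{aligned}L(x)={}&-\log(\sqrt{2\pi}\sigma)-\frac{z^2}2+\frac{r\sqrt\delta}6(z^3-3z)\\&+\delta\Big[\frac{13v-1}{12}+\frac{1-2v}4z^2-\frac{1-3v}{12}z^4\Big]+O\big(\delta^{3/2}(1+|z|^5)\big).\end{aligned}\tag{6}$$

This expansion holds on all of $(0,1)$. Indeed, the trigamma bound $\psi_1(1+t)\le1/t$ gives $0\le-L''(x)\le n/v(x)$. Integrating twice and bounding the binary KL by the $\chi^2$ divergence gives
$$0\le L(y)+L'(y)(x-y)-L(x)\le z^2.$$
When $|x-y|>v/2$, we have $\sqrt\delta|z|>1/2$. The remainder in Eq. 6 then absorbs both $L(x)-L(y)$ and every nonconstant term.

**Substep 1.2: Evaluate a localized Beta kernel.** Let $q$ be a Beta law with mean $m$ and concentration $\varkappa$. Let $\mu$ and $s$ be the mean and variance of $z$. Suppose that $(\mu,s)$ lies in a fixed compact subset of $\mathbb R\times(0,\infty)$. Then $\varkappa=(n/s)(1+O(\sqrt\delta))$, and both shape parameters are at least $c/\delta$. The Beta moment formulas give
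$$\mathbb E(z-\mu)^3=2rs^2\sqrt\delta+O(\delta),\qquad \mathbb E(z-\mu)^4=3s^2+O(\delta),\qquad \mathbb Ez^6=O(1).$$
They also give $\mathbb E[v(x)/v+v/v(x)]=O(1)$. Stirling's series, applied to the Beta entropy, gives
$$\mathcal H(q)=\log\sigma+\tfrac12\log(2\pi es)-\tfrac13r^2s\delta+O(\delta^{3/2}).$$
Put $\Phi=\frac12(\mu^2+s-1-\log s)$, which is comparable to $\mu^2+(s-1)^2$. Then
$$\mathbb E[z^3-3z]=\mathbb E(z-\mu)^3+3\mu(s-1)+\mu^3=2r\sqrt\delta+O(\Phi+\delta).$$
Averaging Eq. 6 and adding the entropy, the two terms $\pm r^2\delta/3$ cancel. We obtain
$$\mathbb E_qL+\mathcal H(q)=-\Phi+\frac{16v-1}{12}\delta+O\big(\sqrt\delta\,(\Phi+\delta)\big).\tag{7}$$

Now restore all coordinates, and let $\Phi=\sum_i\Phi_i$. Write $w_i,w_{ii}$ for the $\xi$-derivatives of $W$ at $y$. By regularity, the second-order Taylor remainder of $W$ is everywhere at most
$$C\|\xi\|_1^3\Big(1+\sum_i\Big|\log\frac{v(x_i)}{v(y_i)}\Big|\Big).$$
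Its expectation is $O(\varepsilon^{3/2})$ by Cauchy–Schwarz. Since the coordinates are independent under $q$,
$$\mathbb E_qW-W(y)=\sum_i\big(\sqrt{\delta_i}\,w_i\mu_i+\tfrac12\delta_iw_{ii}\big)+O\big(\sqrt\varepsilon\,(\Phi+\varepsilon)\big).\tag{8}$$

Add Eq. 8 to Eq. 7 summed over coordinates. For an upper bound, use $\Phi\ge\frac12\sum_i\mu_i^2$ and complete the square. For a lower bound, take $\mu_i=\sqrt{\delta_i}w_i$ and $s_i=1$. Both bounds equal
$$\sum_i\delta_i\Big(\frac{w_i^2+w_{ii}}2+\frac{16v(y_i)-1}{12}\Big)+O(\varepsilon^{3/2})=h\,\mathcal GW(y)+O(\varepsilon^{3/2}).$$

**Substep 1.3: Exclude all other Beta kernels.** It remains to show that any $q$ with objective at least $W(y)-1$ is localized.

Concavity of $L$ and Eq. 6 on $|z|\le1$ give $L+\log\sigma\le C-|z|/4$. Regularity gives $W(x)-W(y)\le C\|\xi\|_1\le\|z\|_1/8$ for small $\varepsilon$. Hence
$$-1\le\sum_i\big[C-\tfrac18\mathbb E|z_i|+\mathcal H(z_i)\big].$$
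Since $\mathcal H(z_i)\le\log(2e\,\mathbb E|z_i|)$, we get $\mathbb E|z_i|\le C$ and $\mathcal H(z_i)\ge-C$. Thus $|\mu_i|\le C$, and the Gaussian entropy bound gives $s_i\ge c$.

For the upper bound on $s_i$, use the mean absolute deviation of a Beta law with shapes $\alpha,\beta$:
$$\mathbb E|x-m|=\frac{2\alpha^\alpha\beta^\beta}{B(\alpha,\beta)\varkappa^{\varkappa+1}}\ge\frac{c\,v(m)}{\sqrt{1+\varkappa v(m)}}.$$
The inequality uses $\Gamma(t)\asymp t^{t-1}e^{-t}\sqrt{1+t}$ on $(0,\infty)$. The left side is at most $Cv\sqrt\delta$, and $v(m)\asymp v$. Hence $\varkappa\ge cn$, which gives $s_i\le C$. ∎

### Step 2: Control the boundary

In this step $d=1$.

**Lemma A.2.** *There are absolute constants $h_0\in(0,1/4)$, $\theta\ge1$ and $C$ such that the functions*
$$U_\eta=(1+\lambda)\log(v+\eta),\qquad \underline U_\eta=(1+\lambda)\log v+\theta\log\frac v{v+\eta}$$
*satisfy, on all of $(0,1)$,*
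$$\mathcal B_hU_\eta\le U_{(1-h)\eta}-\lambda h+Ch\eta,\qquad \mathcal B_h\underline U_\eta\ge\underline U_\eta-\lambda h-Ch\eta,$$
*whenever $h\le h_0$ and $h^{1/5}\le\eta\le1$.*

**Substep 2.1: Compute the generators.** If $W$ is a function of $v$ and $a=v\,dW/dv$, then
$$\mathcal GW=6\,\Xi\Big(a^2-a+v\frac{da}{dv}\Big)-\Xi+1-a.\tag{9}$$
Put $\omega=\eta/(v+\eta)$ and $Y^\vartheta=(1+\lambda)\log v+\vartheta\log(1-\omega)$, so that $\underline U_\eta=Y^\theta$. Using $\lambda(1+\lambda)=1/6$ and $12\lambda>1$, we get
$$\begin{aligned}\mathcal GU_\eta&=-\lambda+(1+\lambda)\omega-\omega(2-\omega)\Xi\le-\lambda+\omega(2-\Xi),\\ \mathcal GY^0&=-\lambda,\\ \mathcal GY^1&=-\lambda-\omega+12\omega(\lambda+\omega)\Xi\ge-\lambda-\omega(1-\Xi).\end{aligned}$$
These three functions are $A$-regular at every point, with an absolute $A$. This follows from $v(x)=v(y)(1+r\xi-v(y)\xi^2)$ and $0\le a\le3$. Let $C_1$ be the corresponding constant in Lemma A.1.

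**Substep 2.2: Treat the interior.** Fix $\varepsilon_1\le\varepsilon_0$ with $2C_1\sqrt{\varepsilon_1}\le1/48$, and suppose $h/v\le\varepsilon_1$. We claim that
$$2C_1(h/v)^{3/2}+h\omega(4-\Xi)\le Ch\eta.\tag{10}$$
If $v\ge\eta$, the first term is at most $2C_1h\eta$, since $h\le\eta^5$. If $v<\eta$, it is at most $h\omega/(24v)$, since $\omega\ge1/2$. It therefore suffices to bound $\omega(5-1/(24v))$. This is negative for $v<1/120$ and at most $600\eta$ otherwise, which proves the claim.

We also have $U_\eta-U_{(1-h)\eta}=-(1+\lambda)\log(1-h\omega)\le2h\omega$. Lemma A.1 and Eq. 10 now give the upper barrier.

For the lower barrier, the function $g(\vartheta)=\mathcal B_hY^\vartheta(y)-Y^\vartheta(y)+\lambda h$ is convex. For every $\theta\ge1$,
$$g(\theta)\ge\theta g(1)-(\theta-1)g(0)\ge-\theta\big[2C_1(h/v)^{3/2}+h\omega(1-\Xi)\big]\ge-\theta Ch\eta.$$
In particular, $\varepsilon_1$ does not depend on $\theta$.

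**Substep 2.3: Prove the upper barrier in the boundary layer.** By symmetry, it remains to treat $y\le Mh$, where $M=2/\varepsilon_1$. We have $U_\eta(x)-U_\eta(y)\le2x/\eta$ and
$$\frac{\Gamma(n+2b)}{\Gamma(n+b-nx)}\le h^{-(b+nx)}.$$
Put $\zeta=ye^{2/(n\eta)}/(h(1-y))$. Substituting $s=b-1+nx$ in Eq. 4 gives
$$e^{\mathcal B_hU_\eta(y)-U_\eta(y)}\le\frac{e^{\zeta-ny}}{\rho}N(\zeta),\qquad N(\zeta)=e^{-\zeta}\int_0^\infty\frac{\zeta^s}{\Gamma(1+s)}\,ds.$$
The last integral is Volterra's function. We have $N(0+)=0$ and
$$N'(\zeta)=\int_0^1\frac{e^{-\zeta}\zeta^{s-1}}{\Gamma(s)}\,ds.$$
This is a positive probability density on $(0,\infty)$, so $N$ is increasing and $N(M+1)<1$.

As $h\to0$, we have $\rho\to1$ and $\zeta-ny\to0$, uniformly in $y\le Mh$ and $\eta\ge h^{1/5}$. Hence $\mathcal B_hU_\eta(y)\le U_\eta(y)-c$ for small $h$. This gives the upper barrier once $(2+\lambda)h\le c$.

**Substep 2.4: Prove the lower barrier in the boundary layer.** Let $y_0=M'h$ for a large constant $M'\ge e^2M$. Let $q$ be the Beta law with $\mu=0$ and $s=1$ at $y_0$. For $M'$ large and $h$ small, Eqs. 7 and 8 give
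$$\mathbb E_q\log p_h(y_0\mid x)+\mathcal H(q)\ge-1,\qquad \mathbb E_q\log v\ge\log y_0-\tfrac12.$$
Put $\ell=\log(y_0/y)\ge2$. From Eq. 1,
$$\log p_h(y\mid x)\ge\log p_h(y_0\mid x)-(1+nx)\ell,$$
and $\mathbb E_q[nx]\le M'$. For small $h$ we also have
$$\mathbb E_q\log(v+\eta)-\log(v(y)+\eta)\le y_0/\eta\le\tfrac12.$$
Thus $\mathbb E_q\underline U_\eta-\underline U_\eta(y)\ge\theta(\ell-1)\ge\theta\ell/2$. With $\theta=2M'+3$,
$$\mathcal B_h\underline U_\eta(y)-\underline U_\eta(y)\ge\theta\ell/2-1-(1+M')\ell\ge0.\qquad∎$$

Applying Lemma A.2 with $\eta=1$ in each coordinate gives a crude bound in any dimension. If $h_1,\dots,h_k\le h_0$, then
$$C\log\mathbf v-\|R\|_\infty-Cd(1+t_k)\le W_k^R\le\|R\|_\infty+Cd(1+t_k).\tag{11}$$

### Step 3: Identify the limit over a fixed time

Let $S_t$ be the Jacobi semigroup with generator
$$\mathcal L=\sum_i\Big[\frac{v(x_i)}2\partial_i^2+(1+\lambda)(1-2x_i)\partial_i\Big].$$
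It is a Markov semigroup, reversible for the probability measure $\nu\propto\mathbf v^{1+2\lambda}$. Its eigenfunctions are products of Jacobi polynomials, with one-dimensional eigenvalues $-j(j+3+4\lambda)/2$ (Bakry et al., 2014, §2.7.4). The sup norms of the orthonormal Jacobi polynomials grow polynomially in $j$ (Szegő, 1975, Theorem 7.32.1). Summing the eigenfunction expansion gives
$$\Big\|S_\tau f-\int f\,d\nu\Big\|_\infty\le\chi(\tau)\|f\|_{L^1(\nu)},\tag{12}$$
where $\chi(\tau)<\infty$ for $\tau>0$ and $\chi(\tau)\to0$ as $\tau\to\infty$.

**Lemma A.3.** *Let $R$ be continuous on $[0,1]^d$ and let $\tau>0$. Along any sequence of schedules and indices with $\max_{j\le k}h_j\to0$ and $t_k\to\tau$,*
$$e^{W_k^R}\longrightarrow w_\tau:=e^{-\lambda d\tau}\,\mathbf v^{1+\lambda}\,S_\tau\big(e^R/\mathbf v^{1+\lambda}\big),$$
*boundedly and uniformly on compact subsets of $(0,1)^d$. If $\tau\le1$, then*
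$$\int w_\tau\le(1+\tau^2/38)^{-1}\int e^R.$$

**Substep 3.1: Construct comparison solutions.** Fix $\delta\in(0,1)$. The function $g=(e^R-\delta\mathbf v^{-\lambda})_+/\mathbf v^{1+\lambda}$ is continuous and vanishes near the boundary. Choose a polynomial $f$ with $g\le f\le g+\delta$, and set
$$\phi_t^\pm=e^{-\lambda dt}\mathbf v^{1+\lambda}S_tf\pm\delta e^{(1+\lambda)dt}\mathbf v^{-\lambda}.$$
By Eq. 9 and the product rule,
$$\mathcal A(\mathbf v^{1+\lambda}f)=\mathbf v^{1+\lambda}(\mathcal L-\lambda d)f,\qquad \mathcal A\mathbf v^{-\lambda}=(1+\lambda)d\,\mathbf v^{-\lambda}.$$
Hence $\partial_t\log\phi^\pm=\mathcal G\log\phi^\pm$ wherever $\phi^\pm>0$. Also $\phi_0^-\le e^R\le\phi_0^+$.

**Substep 3.2: Propagate the comparison.** Let $\Lambda^-\le W_j^R\le\Lambda^+$ be the bounds of Eq. 11 at time $\tau+1$. We show by induction that, for small steps,
$$e^{-E_j}\phi_{t_j}^-\le e^{W_j^R}\le e^{E_j}\phi_{t_j}^+,\qquad E_j=C'\sum_{i\le j}h_i^{3/2},$$
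where $C'$ does not depend on the schedule.

The upper inequality is automatic at $y$ unless $\log\phi_{t_j}^+(y)<\Lambda^+$. That condition confines $y$ to a fixed compact set. Put
$$\widetilde W=\min(\log\phi_{t_{j-1}}^+,\ \Lambda^++1).$$
This function is bounded. By uniform continuity, it equals $\log\phi_{t_{j-1}}^+$ on a neighborhood of $y$ of fixed size, so it is $A$-regular with a fixed $A$. Since $W_{j-1}^R\le\widetilde W+E_{j-1}$, Lemma A.1 gives
$$W_j^R(y)\le\log\phi_{t_j}^+(y)+E_{j-1}+O(h_j^{3/2}).$$

The lower inequality is automatic unless $\phi_{t_j}^-(y)>e^{\Lambda^-(y)}$. This again confines $y$ to a fixed compact set, and it bounds $\phi_{t_j}^-(y)$ away from zero. The same argument applies to
$$\widetilde W=\log\max\big(\phi_{t_{j-1}}^-,\ e^{\Lambda^--1}\big).$$
This function is bounded above and is at least $C\log\mathbf v-C$, so it is $A$-regular at such $y$. It satisfies $W_{j-1}^R\ge\widetilde W-E_{j-1}$, which completes the induction.

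Now $E_k\to0$. As $\delta\to0$, we have $f\to e^R/\mathbf v^{1+\lambda}$ in $L^1(\nu)$. The claimed convergence follows from Eq. 12.

**Substep 3.3: Bound the lost mass.** By Eq. 12, it suffices to treat $w_t=e^{-\lambda dt}\mathbf v^{1+\lambda}S_tf$ for a polynomial $f\ge0$. Put
$$\bar\Xi=\sum_i\Xi(x_i),\qquad z=(1-2x_1)^2,\qquad m_0=\int w_t,\qquad m_1=\int zw_t.$$
Integrate $\partial_tw=\mathcal Aw$ by parts. The boundary terms vanish because $w=O(v(x_i)^{1+\lambda})$ and $\partial_iw=O(v(x_i)^\lambda)$. This gives
$$m_0'=-\int\bar\Xi\,w_t,\qquad m_1'=m_0-5m_1-\int z\,\bar\Xi\,w_t.$$
Since $z\le\min(1,3\bar\Xi)$, we have $m_1\le-3m_0'$ and $m_1'\ge m_0+16m_0'$.

Let $\ell=m_0(0)-m_0(\tau)$. Then $m_1(t)\ge t\,m_0(\tau)-16\ell$ on $[0,\tau]$, and
$$3\ell\ge\int_0^\tau m_1\,dt\ge\tfrac12\tau^2m_0(\tau)-16\tau\ell.$$
For $\tau\le1$, this gives $\ell\ge\tau^2m_0(\tau)/38$. ∎

### Step 4: Prove Theorem 3.1

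If $\pi\in\mathcal Q$, take $K=1$ and $q_1=\pi$. The path KL is then zero. Conversely, take a sequence of schedules and reverse chains whose path KL tends to zero. Fix $\tau\in(0,1]$.

**Substep 4.1: A coarse step occurs before time $\tau$.** Put $R=\log(\pi+\delta)$ with $0<\delta<\tau^2/38$. Lemma A.3 gives $\int w_\tau<1$. Hence there are $\bar h\in(0,h_0]$ and $c>0$ with the following property. If $j$ is the first index with $t_j\ge\tau$, and $h_1,\dots,h_j\le\bar h$, then $\int e^{W_j^R}\le e^{-c}$. By Eq. 5, such a schedule has path KL at least $c$.

Let $k$ be the first index with $h_k>\bar h$. It exists because $h_K=1/4$. Far enough along our sequence, we therefore have $t_{k-1}<\tau$.

**Substep 4.2: That step erases its input.** Let $\pi^j$ be the law of $u^j$ under $\mathbb P_\pi$. Eqs. 5 and 11 give $\int q^{k-1}\log q^{k-1}\le C$, so the densities $q^{k-1}$ are uniformly integrable. By Pinsker's inequality, $\|q^{k-1}-\pi^{k-1}\|_1\to0$. Along a subsequence, $\pi^{k-1}$ thus converges weakly to a density $\pi_*$, and $h_k\to h_*\ge\bar h$.

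For each interior $y$, the kernel $p_h(y\mid x)$ is positive and continuous in $(h,x)\in[\bar h,\frac14]\times[0,1]^d$. So the forward posterior of $u^{k-1}$ given $u^k=y$ converges weakly to the law proportional to $\pi_*(x)p_{h_*}(y\mid x)$.

The two joint laws of $(u^{k-1},u^k)$ approach each other in total variation. Also $\pi^k(y)\ge\min_{h,x}p_h(y\mid x)>0$. Along a further subsequence, $q_k(\cdot\mid y)$ therefore has the same weak limit as the posterior for almost every $y$.

A weak limit of members of $\mathcal Q$ that has a density belongs to $\mathcal Q$. Indeed, each limiting marginal has a mean $m$ and a variance in $(0,m(1-m))$, so the Beta parameters converge to finite positive values. Thus $\pi_*(x)p_{h_*}(y\mid x)$ is proportional to a member of $\mathcal Q$ for almost every $y$.

Choose two such points with $y_1\ne y_1'$, and let $n_*$ correspond to $h_*$. Up to a constant, the log ratio of the two densities is
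$$n_*\sum_ix_i\big(\operatorname{logit}y_i-\operatorname{logit}y_i'\big).$$
It must also be a linear combination of $1$, $\log x_i$ and $\log(1-x_i)$. Linear independence forces $n_*=0$. The kernel then does not depend on $x$, so $\pi_*\in\mathcal Q$.

**Substep 4.3: Return to the target.** In each coordinate, a forward step has drift at most $2h$ in absolute value and conditional variance at most $h/4$. Hence, under $\mathbb P_\pi$,
$$\mathbb E\|u^{k-1}-u^0\|_1\le d(2\tau+\sqrt\tau/2).$$
So $\pi$ lies within this Wasserstein distance of $\pi_*\in\mathcal Q$. Letting $\tau\to0$ shows that $\pi$ is a weak limit of members of $\mathcal Q$. Since it has a density, $\pi\in\mathcal Q$.

Finally, $\mathcal B_h$ acts coordinatewise on $\sum_ir(x_i)$. This gives $G_\rho(\pi_r^{\otimes d})=d\,G_\rho(\pi_r)$ for every schedule. The only Beta density that is positive and continuous on $[0,1]$ is uniform, so $G(\pi_r)>0$ for nonconstant $r$. ∎

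### Step 5: Prove Theorem 3.2

Write $F_K$ for $F_\rho$ under the cosine schedule.

**Substep 5.1: Estimate the schedule.** With $j=K-k$ and $\varphi=\pi/(2K)$,
$$\rho_k=\frac{\sin j\varphi}{\sin(j+1)\varphi}\ge\frac j{j+1}.$$
Thus $h_k$ increases in $k$ and $h_k\le1/(2(K-k+1))$. For $k<K$ we have $-\log\rho_k=2h_k+O(h_k^2)$. Summing gives
$$t_k=-\tfrac12\log\cos(k\varphi)+O(1)\quad(k<K),\qquad t_K=\tfrac12\log K+O(1).\tag{13}$$
Put $\bar\eta_k=(K-k+1)^{-1/5}\ge h_k^{1/5}$. Then $\sum_kh_k\bar\eta_k\le C$. Let $K'$ be the number of steps with $h_k\le h_0$, so that $1\le K-K'\le1/(2h_0)$.

**Substep 5.2: Sum the barriers.** Take $d=1$ and $k_0\le K'$. For $k>k_0$, set
$$\eta_k=\max\big(\bar\eta_k,\ e^{-(t_{k-1}-t_{k_0})}\big).$$
Then $\eta_{k_0+1}=1$, $\eta_{k+1}\ge(1-h_k)\eta_k$ and $\sum_kh_k\eta_k\le C$. Starting from $0\le U_1$, Lemma A.2 gives
$$\mathcal B_{h_k}\cdots\mathcal B_{h_{k_0+1}}0\le U_{\eta_{k+1}}-\lambda(t_k-t_{k_0})+C\qquad(k_0\le k\le K').\tag{14}$$

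Let $\mathcal H_{>k}(\mathbb Q)$ consist of the prior term and the terms with index above $k$ in Eq. 2. It is a lower bound on $\mathcal H(q^k)$, so it is nonpositive. Apply this at $K'$, and sum Eq. 14 over coordinates. In every dimension and for every chain, we get
$$\mathcal H_{>k_0}(\mathbb Q)\le-\lambda d(t_K-t_{k_0})+Cd.\tag{15}$$

For the other direction, again take $d=1$. We have $\underline U_\eta\le0$, and $\underline U_\eta$ decreases in $\eta$. Applying Lemma A.2 with the increasing sequence $\bar\eta_k$ gives
$$W_{K'}^0\ge\underline U_1-\lambda t_{K'}-C.$$
Use $\operatorname{Beta}(2,2)$ for each remaining reverse kernel. There are boundedly many of them, and each has $h>h_0$, so their total cost is bounded. The function $\underline U_1$ is integrable under $\operatorname{Beta}(2,2)$. Summing over coordinates and combining with Eq. 15 gives
$$|F_K(0)+\lambda d\,t_K|\le Cd.\tag{16}$$
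Both $|F_K(R)-F_K(0)|$ and $|\log\int e^R|$ are at most $\|R\|_\infty$. Part (a) now follows from Eqs. 3, 13 and 16.

**Substep 5.3: Keep the optimal path away from the boundary.** Fix a large $\tau$, and let $k$ be the first index with $t_k\ge\tau$. By Eq. 13, $K-k\to\infty$ as $K\to\infty$. Hence $\max_{j\le k}h_j\to0$ and $t_k\to\tau$.

If $\mathbb Q_K$ is within $o(1)$ of optimal for $R$, then
$$F_K(R)-o(1)\le\mathbb EW_k^R(u^k)+\mathcal H_{>k}(\mathbb Q_K).\tag{17}$$
By Eqs. 15 and 16, $\mathbb EW_k^R(u^k)+\lambda d\,t_k\ge-C$. For large $K$, Eq. 14 with $k_0=0$ gives
$$W_k^R(u)+\lambda d\,t_k\le C+\sum_iU_{e^{-\tau}}(u_i).$$
Here $C$ depends on $d$ and $R$, but not on $\tau$. The sum is always at most $d$. It is at most $d-\tau$ outside the compact set $\Omega_\tau=\{u:\min_iv(u_i)\ge e^{-\tau}\}$. Consequently,
$$\mathbb Q_K(u^k\notin\Omega_\tau)\le C/\tau.\tag{18}$$

**Substep 5.4: Identify the limiting objective.** Define $\Psi(R)=\log\int e^R\mathbf v^\lambda$, and let $R'$ be another continuous reward. Keep the kernels of $\mathbb Q_K$ with index above $k$ and optimize the others for $R'$. Comparison with Eq. 17 gives
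$$F_K(R)-F_K(R')\le\mathbb E\big[W_k^R(u^k)-W_k^{R'}(u^k)\big]+o(1).$$
The integrand is everywhere bounded by $\|R-R'\|_\infty$. On $\Omega_\tau$, Lemma A.3 and Eq. 12 bound it above by
$$\Psi(R)-\Psi(R')+\log\frac{1+\chi(\tau)}{1-\chi(\tau)}+o(1).$$
Use Eq. 18, let $K\to\infty$, and then let $\tau\to\infty$. Exchanging $R$ and $R'$ gives the reverse inequality, so
$$F_K(R)-F_K(R')\longrightarrow\Psi(R)-\Psi(R').\tag{19}$$

For any continuous $g$ and real $\beta$, near-optimality gives
$$\beta\,\mathbb E_{\mathbb Q_K}g(u^0)\le F_K(R+\beta g)-F_K(R)+o(1).$$
Apply Eq. 19, divide by $\beta$, and let $\beta\to0$ from each side. We obtain
$$\mathbb E_{\mathbb Q_K}g(u^0)\longrightarrow\frac{\int g\,e^R\mathbf v^\lambda}{\int e^R\mathbf v^\lambda},$$
which proves part (b). ∎

### Step 6: Transfer the results to MDPs

**Substep 6.1: Prove Corollary 3.3.** For a value vector $V$, put
$$Q_V(s,u)=R_{\rm env}(s,u)+\gamma\sum_{s'}p(s'\mid s,u)V(s').$$
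The optimal DA-MDP value $V_K$ solves $V(s)=\mathcal TF_K(Q_V(s,\cdot)/\mathcal T)$. Let $c_K=F_K(0)-\Psi(0)$. Then $V_K-\mathcal Tc_K/(1-\gamma)$ solves the same equation with $F_K-c_K$ in place of $F_K$.

These maps are $\gamma$-contractions. By Eq. 19, they converge pointwise to the contraction defined by $\Psi$. Their fixed points therefore converge to its fixed point $V_\infty$.

A policy within $o(1)$ of optimal from $s$ is within $o(1)$ of optimal in Eq. 3 for the reward $Q_{V_K}(s,\cdot)/\mathcal T$. This reward differs from $Q_{V_\infty}(s,\cdot)/\mathcal T$ by a constant and a uniform $o(1)$. By Theorem 3.2(b), the action law converges to the density proportional to $e^{Q_{V_\infty}(s,\cdot)/\mathcal T}\mathbf v^\lambda$.

The equation for $V_\infty$ is the soft Bellman equation for the reward $R_{\rm env}+\lambda\mathcal T\log\mathbf v$, and this density is its optimal policy. The corollary follows since $1-a_i^2=4v(u_i)$. ∎

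**Substep 6.2: Prove Proposition 5.1.** Let $\pi_1(x)=e^x/(e-1)$ and $g=G(\pi_1)$. Theorem 3.1 and comparison with the uniform policy give $0<g\le\log(e-1)-\frac12$.

The initial state has zero reward. It moves to $s_+$ with probability $u_1$, the first coordinate of the executed action, and to $s_-$ otherwise. Both states are absorbing, with
$$R_{\rm env}(s_-,u)=0,\qquad R_{\rm env}(s_+,u)=\mathcal T\sum_i\big(\log\pi_1(u_i)+g/2\big).$$
In particular, $|R_{\rm env}|\le\mathcal Td$.

At $s_+$, the ME-RL reward per step is at most $\mathcal Tdg/2$, with equality for $\pi_1^{\otimes d}$. By Theorem 3.1, the DA-MDP reward per step there is at most $-\mathcal Tdg/2$, for every depth and schedule. At the other two states, both rewards are nonpositive. A policy that enters $s_+$ with probability $P$ therefore satisfies
$$\mathcal J_{\rm ME}\le\mathcal TPgD/2\le-\mathcal J_{\rm DA}.$$
Its environment return is at most $\mathcal TPD$.

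For any $K$, take $\rho\equiv0$ and $\operatorname{Beta}(2,2)$ intermediate kernels. Draw the initial $u_1$ from $\operatorname{Beta}(1,1+D)$, and draw all other action coordinates uniformly, at all states. This policy has $\Delta=0$ and $P=1/(2+D)$, so
$$\mathcal J_{\rm DA}\ge-\mathcal T\big(\log(1+D)+1\big).$$
Every policy within $\mathcal T$ of the DA-MDP supremum thus has $PgD/2\le\log(1+D)+2$. This proves the second claim.

For the first claim, draw the initial $u_1$ from $\operatorname{Beta}(1+D,1)$, play $\pi_1^{\otimes d}$ at $s_+$, and otherwise act uniformly. This gives
$$\mathcal J_{\rm ME}\ge\mathcal T\big(gD/2-\log(1+D)-1\big).$$
The optimal ME-RL policy does at least as well. Entropy on the unit cube is nonpositive, so its environment return is at least its ME-RL return. ∎
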